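# Tight Bounds for Optimizing over Non-Convex Cones with Approximate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate "head" and "tail" projections make it possible to solve least squares problems over cones for which exact projections are slow or intractable. We determine how much the approximation costs. Let $\kappa$ be the restricted condition number and let $c_{\mathcal H},c_{\mathcal T}$ be the two approximation ratios. The governing quantity is
$$\Gamma=1+(1+c_{\mathcal T})^2\,(c_{\mathcal H}^{-2}-1).$$
We give an algorithm for arbitrary cones that makes $O(\kappa\Gamma\log\frac1\varepsilon)$ head calls. It assumes restricted smoothness along differences of head outputs and restricted strong convexity over sums of $O(\kappa\Gamma)$ outputs. With an output in a correspondingly enlarged cone, it matches the best constrained objective value up to any positive tolerance. Under smoothness over longer sums, it needs only $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients. For $c_{\mathcal T}\ge2$ and $\kappa$ above a constant, we prove matching oracle lower bounds in high dimension. They cover the order of strong convexity, the amplification of noise, and, for deterministic algorithms and $\varepsilon\le c_{\mathcal T}^{-2}$, the number of head calls.

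## 1 Introduction

Many estimators in statistics and signal processing solve a problem of the form
$$\min_{\theta\in C^\star} f(\theta), \tag{1}$$
where $f$ is a convex loss such as $\frac12\|X\theta-y\|_2^2$ and $C^\star\subseteq\mathbb R^d$ is a cone. Examples of such cones are sparse vectors, graph-sparse vectors, and low-rank matrices. Projecting exactly onto $C^\star$ can be NP-hard even when approximate projections take nearly-linear time [8].

Cohen, Hegde, Jegelka, and Schmidt [5] showed that two approximate projections suffice for estimation over every cone and at every condition number. Their algorithm 2PHASE-PGD needs strong convexity over sums of $k=\Theta(\kappa(1+c_{\mathcal T})^2/c_{\mathcal H}^2)$ elements of the head's output cone. We call $k$ the *order*. For random designs, the order governs the number of samples required. The algorithm spends $k$ gradients and head calls on each halving of the error, and it stops at a noise floor proportional to $(1+c_{\mathcal T})^2$. This raises the following question:

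*Which of these costs are forced by approximate projections?*

We answer this question as follows (see also Table 1).

- **The tail ratio matters only in proportion to the error of the head.** Given smoothness along differences of head outputs, the factor $(1+c_{\mathcal T})^2/c_{\mathcal H}^2$ can be replaced by $\Gamma$. In particular, $\Gamma=O(1)$ once $1-c_{\mathcal H}=O(c_{\mathcal T}^{-2})$, however poor the tail is.
- **Optimization has no noise floor.** Already under the assumptions of [5], we find a point in the enlarged cone whose objective value is at most that of (1) plus any positive tolerance.
- **The gradient count need not depend on either ratio.** Given smoothness over sums of $O(\Gamma\sqrt\kappa)$ head outputs, $O(\sqrt\kappa)$ gradients per halving suffice.
- **The factor $\Gamma$ is necessary** for algorithms that access the cones only through the two approximations.

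| | 2PHASE-PGD [5] | Theorem 5 | Lower bound |
|---|---|---|---|
| Order | $\kappa(1+c_{\mathcal T})^2/c_{\mathcal H}^2$ | $\kappa\Gamma$ | $\kappa\Gamma$ |
| Head calls per halving | $\kappa(1+c_{\mathcal T})^2/c_{\mathcal H}^2$ | $\kappa\Gamma$ | $\kappa\Gamma$ |
| Gradients per halving | $\kappa(1+c_{\mathcal T})^2/c_{\mathcal H}^2$ | down to $\sqrt\kappa$ | $\sqrt\kappa$ [15] |
| Estimation error | $(1+c_{\mathcal T})^2\,\nu_{\lceil c_{\mathcal H}^{-2}\rceil}/\ell$ | $\min_j\sqrt{1+\Gamma/j}\;\nu_j/\ell$ | $\sqrt\Gamma\,\nu_1/\ell$ |
| Objective gap | not bounded | arbitrarily small | |

Table 1: Bounds up to constants. Here $\ell$ is the strong convexity parameter and $\nu_j$ is a noise level (Section 2). Theorem 5 assumes more smoothness than [5], and Theorem 6 covers the original assumptions. Our outputs lie in an enlarged cone. Returning to the tail's output cone, as [5] does, multiplies the estimation error by at most $1+c_{\mathcal T}$. Theorems 7 and 8 give the conditions for the lower bounds.

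If $c_{\mathcal H}$ is bounded away from 1, the order and the number of head calls agree with those of [5] up to constants. Our lower bounds show that this is unavoidable.

Our algorithm keeps the outline of 2PHASE-PGD: one tail call followed by Frank-Wolfe steps. The difference is that we apply the head to a shifted *point* instead of a gradient. The two approximations then combine into a single proximal oracle whose loss is the factor $\Gamma$.

### 1.1 Related work

Head and tail approximations come from model-based compressive sensing [7], where the condition number is close to 1. The framework is developed at length in [17]. To our knowledge, [5] is the strongest previous result for arbitrary cones and condition numbers.

For sparse vectors with exact thresholding, objective guarantees with a relaxed sparsity are known. The relaxation is $O(\kappa^2)$ in [10] and $O(\kappa)$ in [2, 3]. Lin, Mirrokni, and Woodruff [13] show that no smaller power of $\kappa$ is achievable in polynomial time, assuming a version of the Small-Set Expansion Hypothesis. Our lower bounds are unconditional and capture the approximation ratios. They concern cones hidden behind oracles, so they do not imply hardness for any particular explicit cone.

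We use several known ideas.

- Frank-Wolfe steps toward a nearest point appear in [1, 6].
- Zhou and Sun [18] apply a head approximation to a shifted point, over the convex hull of a bounded graph-sparse set. Their rates are sublinear, and their bound for an inexact head has a term analogous to the error term in Lemma 9.
- Our acceleration follows conditional gradient sliding [11], which [12] analyzes under restricted strong convexity for convex constraints.
- The noise analysis uses Maurey's sampling argument [16].
- The lower bounds use resisting oracles [15] and the simplex obstruction for Frank-Wolfe methods [9].

Garber [14] proves lower bounds for weak proximal oracles in convex optimization, which is a different model from ours.

## 2 Results

All norms are Euclidean. A cone is a nonempty set closed under multiplication by nonnegative scalars. Sums of sets are Minkowski sums, and $m\times C$ is the sum of $m$ copies of $C$. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable. The next four definitions are those of [5].

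**Definition 1** (Restricted smoothness). $f$ has restricted smoothness $L$ over a cone $C$ if $\langle\nabla f(x+u)-\nabla f(x),u\rangle\le L\|u\|^2$ for all $x\in\mathbb R^d$ and $u\in C$.

**Definition 2** (Restricted strong convexity). $f$ has restricted strong convexity $\ell$ over a cone $C$ if $f(x+u)\ge f(x)+\langle\nabla f(x),u\rangle+\frac\ell2\|u\|^2$ for all $x\in\mathbb R^d$ and $u\in C$.

Integrating Definition 1 gives $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac L2\|u\|^2$.

Both properties pass from $C$ to $-C$. For smoothness, replace $x$ by $x-u$. For strong convexity, the function $t\mapsto f(x+tu)-\frac\ell2t^2\|u\|^2$ lies above each tangent to the right of the point of tangency. Its excess over a chord therefore has no positive interior maximum, so it is convex.

### 2.1 Approximate projections

**Definition 3** (Head approximation). Let $0<c_{\mathcal H}\le1$. A $(C,C_{\mathcal H},c_{\mathcal H})$-head approximation maps each $g$ to a unit vector $h\in C_{\mathcal H}$ with $\langle g,h\rangle\ge c_{\mathcal H}\langle g,u\rangle$ for all unit vectors $u\in C$.

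**Definition 4** (Tail approximation). Let $c_{\mathcal T}\ge1$. A $(C,C_{\mathcal T},c_{\mathcal T})$-tail approximation maps each $x$ to some $\theta\in C_{\mathcal T}$ with $\|x-\theta\|\le c_{\mathcal T}\operatorname{dist}(x,C)$.

As in [5], we are given a $(C^\star,C_{\mathcal T},c_{\mathcal T})$-tail approximation TAIL and a $(C^\star-C_{\mathcal T},C_{\mathcal H},c_{\mathcal H})$-head approximation HEAD. The triangle inequality gives
$$\|\mathrm{TAIL}(x)-\theta^\star\|\le(1+c_{\mathcal T})\|x-\theta^\star\|\qquad\text{for all }\theta^\star\in C^\star. \tag{2}$$
We write
$$\tau^2=c_{\mathcal H}^{-2}-1,\qquad \Gamma=1+\tau^2(1+c_{\mathcal T})^2,\qquad K_j=C^\star-C_{\mathcal T}-j\times C_{\mathcal H}.$$
The noise levels at $\theta^\star$ are
$$\nu_j=\sup\{\langle\nabla f(\theta^\star),u\rangle:\ u\in K_j,\ \|u\|\le1\}.$$

### 2.2 Main results

**Theorem 5** (ANCHOR-PGD). *Let $L\ge\ell>0$, $\kappa=L/\ell$, and $0<\varepsilon<1$. Choose an integer $1\le m\le\lceil\Gamma\sqrt\kappa\rceil$ and set*
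$$N=\lceil4\sqrt\kappa+576\,\kappa\Gamma/m\rceil,\qquad k=Nm\le586\,\kappa\Gamma,\qquad T=\lceil\log_2(2/\varepsilon^2)\rceil .$$
*Suppose that $f$ has restricted smoothness $L$ over $m\times(C_{\mathcal H}-C_{\mathcal H})$ and restricted strong convexity $\ell$ over $K_k$. Then ANCHOR-PGD returns $\theta^{\rm opt},\hat\theta\in C_{\mathcal T}+k\times C_{\mathcal H}$ such that, for every $\theta^\star\in C^\star$ and every integer $j\ge1$,*
$$f(\theta^{\rm opt})\le f(\theta^\star)+\tfrac\ell4\,\varepsilon^2\|\theta^\star\|^2, \tag{3}$$
$$\|\hat\theta-\theta^\star\|\le\varepsilon\|\theta^\star\|+25\sqrt{1+\Gamma/j}\;\frac{\nu_j}{\ell}. \tag{4}$$
*It uses $T$ tail calls, at most $2kT$ head calls, $NT$ gradients, and $T$ function values.*

The choice $m=1$ needs smoothness only over $C_{\mathcal H}-C_{\mathcal H}$. The choice $m=\lceil\Gamma\sqrt\kappa\rceil$ gives $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients. This is the classical optimal rate for $C^\star=\mathbb R^d$ [15]. No bound on $\|\theta^\star\|$ is needed as input.

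The next theorem uses only the smoothness assumed in [5].

**Theorem 6** (Smoothness over $C_{\mathcal H}$ alone). *In Theorem 5, take $m=1$ and replace $\Gamma$ throughout by $\Gamma'=(1+c_{\mathcal T})^2/c_{\mathcal H}^2$. Then it suffices that $f$ have restricted smoothness $L/4$ over $C_{\mathcal H}$. Moreover, (3) and (4) hold with $\varepsilon/(1+c_{\mathcal T})$ in place of $\varepsilon$.*

Taking $j=\lceil c_{\mathcal H}^{-2}\rceil$ and applying (2) gives
$$\|\mathrm{TAIL}(\hat\theta)-\theta^\star\|\le\varepsilon\|\theta^\star\|+28(1+c_{\mathcal T})^2\nu_j/\ell.$$
Up to constants, this is the main theorem of [5].[^1] Theorem 6 adds the objective guarantee (3), and the error bound for $\hat\theta$ itself is smaller by a factor $1+c_{\mathcal T}$.

[^1]: The bound in [5] is printed with a squared left-hand side. The two sides then scale differently, so we read it without the square. We also read the unsubscripted cone $C$ there as $C_{\mathcal H}$.

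To illustrate the gain from $\Gamma$, suppose that all three cones are unions of coordinate subspaces. The head can then be boosted as in [7]: call it on the coordinates of $g$ not yet selected, and add the returned support. Each round closes a $c_{\mathcal H}^2$ fraction of the gap to the best captured energy. After $t=\lceil c_{\mathcal H}^{-2}\ln(2(1+c_{\mathcal T})^2)\rceil$ rounds, we have a head with outputs in $t\times C_{\mathcal H}$ and $\Gamma\le2$. Measuring smoothness over $t\times(C_{\mathcal H}-C_{\mathcal H})$, Theorem 5 then needs order
$$O\big(\kappa\,c_{\mathcal H}^{-2}\log(1+c_{\mathcal T})\big)$$
in terms of the original $C_{\mathcal H}$. The bound of [5] remains quadratic in $c_{\mathcal T}$ even after boosting.

### 2.3 Lower bounds

In the following theorems, the algorithm knows $f$ and all numerical parameters. It learns about the cones only by calling HEAD and TAIL, and it may output any $\hat\theta\in\mathbb R^d$. An instance is *noiseless* if $f(x)=\frac12\|X(x-\theta^\star)\|^2$ for some matrix $X$ and some $\theta^\star\in C^\star$.

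**Theorem 7** (Order and noise). *Let $0<c_{\mathcal H}\le1$ and $c_{\mathcal T}\ge2$, and let $D$ be a positive integer. Consider a randomized algorithm that makes at most $\frac14e^{D/8}-1$ oracle calls.*

*(a) Let $\kappa\ge3$, and let $k$ be an integer with $1\le k\le\kappa\Gamma/54$. There is a noiseless instance in dimension $(2k+1)(D+1)$, with smoothness $1$ over $\mathbb R^d$ and restricted strong convexity $1/\kappa$ over $K_k$, on which $\|\hat\theta-\theta^\star\|\ge\|\theta^\star\|/c_{\mathcal T}$ with probability at least $1/2$.*

*(b) There is an instance in dimension $3(D+1)$, with $f(x)=\frac12\|x-y\|^2$, constrained minimizer $\theta^\star$, and $\nu_1>0$, on which $\|\hat\theta-\theta^\star\|\ge\sqrt\Gamma\,\nu_1/5$ with probability at least $1/2$.*

So the order in Theorem 5 and the case $j=1$ of (4) are optimal up to constants, even when exponentially many calls are allowed.

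**Theorem 8** (Head calls). *Let $0<c_{\mathcal H}\le1$, $c_{\mathcal T}\ge2$, $\kappa\ge72$, and $0<\varepsilon\le1/c_{\mathcal T}$. Set*
$$n=\lfloor\kappa\Gamma/72\rfloor,\qquad J=1+\Big\lfloor\log_2\frac1{c_{\mathcal T}\varepsilon}\Big\rfloor,$$
*and let $d\ge10nJ$. Consider a deterministic algorithm that makes at most $d/10$ oracle calls, fewer than $nJ$ of them to HEAD. There is a noiseless instance on which $\|\hat\theta-\theta^\star\|>\varepsilon\|\theta^\star\|$. This instance has smoothness $1$ over $\mathbb R^d$ and restricted strong convexity $1/\kappa$ over every $K_k$.*

For $\varepsilon\le c_{\mathcal T}^{-2}$ we have $nJ=\Omega(\kappa\Gamma\log\frac1\varepsilon)$, which matches Theorem 5.

## 3 Algorithm

Each phase fixes an *anchor* $x$ and the base point $\theta=\mathrm{TAIL}(x)$. During the phase, the head is used only through the map
$$P(y)=\theta+\max\{\langle y-\theta,h\rangle,0\}\,h,\qquad h=\mathrm{HEAD}(y-\theta).$$
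Its values lie in $\theta+C_{\mathcal H}$. Write $A_i=i(i+1)/2$.

**Algorithm 1** SLIDE$(v)$, with access to $x$, $P$, and $q_0$ from the current phase

1. $u_0\leftarrow q_0$.
2. For $i=1,\dots,m$:
   - $q_i\leftarrow P\big(x-\frac i{14}(u_{i-1}-v)\big)$
   - $u_i\leftarrow\frac{i-1}{i+1}u_{i-1}+\frac2{i+1}q_i$
3. Return $z=u_m$ and $\bar z=\frac1{A_m}\sum_{i=1}^m i\,u_{i-1}$.

**Algorithm 2** PHASE$(x)$

1. $\theta\leftarrow\mathrm{TAIL}(x)$, $\ q_0\leftarrow P(x)$, $\ (z_0,\bar z_0)\leftarrow\mathrm{SLIDE}(x)$, $\ w_0\leftarrow q_0$.
2. For $t=1,\dots,N$:
   - $y_t\leftarrow\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}\bar z_{t-1}$
   - $(z_t,\bar z_t)\leftarrow\mathrm{SLIDE}\big(\bar z_{t-1}-\frac t{2L}\nabla f(y_t)\big)$
   - $w_t\leftarrow\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}z_t$
3. Return $w=w_N$ and $x^+=\frac1{A_N}\sum_{t=1}^N t\,y_t$.

**Algorithm 3** ANCHOR-PGD

1. $x^{(0)}\leftarrow0$.
2. For $s=1,\dots,T$: $\ (w^{(s)},x^{(s)})\leftarrow\mathrm{PHASE}(x^{(s-1)})$.
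3. Return $\hat\theta=w^{(T)}$, and as $\theta^{\rm opt}$ the $w^{(s)}$ with the smallest value of $f$.

## 4 Analysis

Fix $\theta^\star\in C^\star$ and a phase with anchor $x$. Let $\Delta=\|x-\theta^\star\|$.

**Lemma 9.** *For every $g\in\mathbb R^d$, the point $q=P(x-g)$ satisfies*
$$2\langle g,q-\theta^\star\rangle+\|q-x\|^2\le\Delta^2+\tau^2\|\theta-\theta^\star\|^2\le\Gamma\Delta^2 .$$

*Proof.* Let $r=x-g-\theta$, $h=\mathrm{HEAD}(r)$, and $a=\max\{\langle r,h\rangle,0\}$. The vector $u=\theta^\star-\theta$ lies in $C^\star-C_{\mathcal T}$, so
$$2\langle r,u\rangle\le2a\|u\|/c_{\mathcal H}\le a^2+(1+\tau^2)\|u\|^2.$$
Consequently,
$$\|r-ah\|^2=\|r\|^2-a^2\le\|r-u\|^2+\tau^2\|u\|^2 .$$
This says $\|x-g-q\|^2\le\|x-g-\theta^\star\|^2+\tau^2\|\theta-\theta^\star\|^2$. Expanding the squares cancels $\|g\|^2$ and gives the first inequality. The second follows from (2). ∎

In particular, $\|q_0-x\|^2\le\Gamma\Delta^2$.

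The point $z$ returned by SLIDE equals $\sum_{i=1}^m\frac i{A_m}q_i$. For such a convex combination $\sum_i\pi_iq_i$, we call $\sum_i\pi_i\|q_i-x\|^2$ its *spread*.

**Lemma 10.** *Let $(z,\bar z)=\mathrm{SLIDE}(v)$, and let $V$ be the spread of $z$. Then $z,\bar z\in\theta+m\times C_{\mathcal H}$, and*
$$\|z-v\|^2+\|\bar z-\theta^\star\|^2\le\|\theta^\star-v\|^2+\frac{36\Gamma\Delta^2-2V}{m}.$$

*Proof.* The point $z$ is a convex combination of $q_1,\dots,q_m$, and $\bar z$ is a convex combination of $q_0,\dots,q_{m-1}$. This proves the first claim.

Let $\phi(u)=\frac12\|u-v\|^2$ and $g_i=u_{i-1}-v$. Since $u_i-u_{i-1}=\frac i{A_i}(q_i-u_{i-1})$ and $i^2\le2A_i$,
$$A_i\phi(u_i)\le A_{i-1}\phi(u_{i-1})+i\big[\phi(u_{i-1})+\langle g_i,q_i-u_{i-1}\rangle\big]+\|q_i-u_{i-1}\|^2 .$$
The bracket equals $\phi(\theta^\star)-\frac12\|u_{i-1}-\theta^\star\|^2+\langle g_i,q_i-\theta^\star\rangle$. Lemma 9 with $g=\frac i{14}g_i$ gives
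$$i\langle g_i,q_i-\theta^\star\rangle\le7\big(\Gamma\Delta^2-\|q_i-x\|^2\big).$$
Put $S=\sum_{i=1}^m\|q_i-x\|^2$. Summing over $i$ and using Jensen's inequality,
$$A_m\Big(\phi(z)-\phi(\theta^\star)+\tfrac12\|\bar z-\theta^\star\|^2\Big)\le7m\Gamma\Delta^2-7S+\sum_{i=1}^m\|q_i-u_{i-1}\|^2. \tag{5}$$

For $i\ge1$ we have $\|u_i-x\|^2\le\sum_{l=1}^i\frac l{A_i}\|q_l-x\|^2$. Also $\sum_{i\ge l}l/A_i=2$. Hence
$$\sum_{i=1}^m\|u_{i-1}-x\|^2\le\Gamma\Delta^2+2S.$$
The last sum in (5) is thus at most $6S+2\Gamma\Delta^2$, and the right side of (5) is at most $9m\Gamma\Delta^2-S$. Multiply by $2/A_m$ and use $V\le2S/(m+1)$. ∎

**Lemma 11.** *Under the assumptions of Theorem 5, the output of $\mathrm{PHASE}(x)$ satisfies $w\in\theta+k\times C_{\mathcal H}$. If $V$ is the spread of $w$, then*
$$f(w)-f(\theta^\star)+\frac\ell2\|x^+-\theta^\star\|^2+\frac{2L}kV\le\frac\ell4\Delta^2. \tag{6}$$

*Proof.* The point $w=\sum_t\frac t{A_N}z_t$ is a convex combination of $Nm=k$ values of $P$. The point $y_1=\bar z_0$ combines $m$ such values. For $t\ge2$, the point $y_t$ combines $q_0$ with the values computed in iterations $1,\dots,t-1$. Hence $w$ and all $y_t$ lie in $\theta+k\times C_{\mathcal H}$, and $\theta^\star-y_t\in K_k$.

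Let $g_t=\nabla f(y_t)$. We have
$$w_t-y_t=\tfrac t{A_t}(z_t-\bar z_{t-1})\in m\times(C_{\mathcal H}-C_{\mathcal H}),$$
so restricted smoothness gives
$$A_tf(w_t)\le A_t\big[f(y_t)+\langle g_t,w_t-y_t\rangle\big]+L\|z_t-\bar z_{t-1}\|^2. \tag{7}$$
Substitute $A_tw_t=A_{t-1}w_{t-1}+tz_t$. Apply convexity between $y_t$ and $w_{t-1}$, and restricted strong convexity between $y_t$ and $\theta^\star$. With $F_t=A_t(f(w_t)-f(\theta^\star))$, this yields
$$F_t-F_{t-1}+\frac{t\ell}2\|y_t-\theta^\star\|^2\le t\langle g_t,z_t-\theta^\star\rangle+L\|z_t-\bar z_{t-1}\|^2 .$$

Let $V_t$ be the spread of $z_t$. Expanding Lemma 10 at $v=\bar z_{t-1}-\frac t{2L}g_t$ bounds the right side by
$$L\Big(\|\bar z_{t-1}-\theta^\star\|^2-\|\bar z_t-\theta^\star\|^2+\frac{36\Gamma\Delta^2-2V_t}m\Big). \tag{8}$$
Lemma 10 at $v=x$ gives $\|\bar z_0-\theta^\star\|^2\le\Delta^2+36\Gamma\Delta^2/m$.

Now sum over $t$, divide by $A_N$, and use Jensen's inequality for $x^+$. Since $V=\sum_t\frac t{A_N}V_t\le\frac2{N+1}\sum_tV_t$, the left side of (6) is at most
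$$L\Delta^2\Big(\frac2{N^2}+\frac{72\Gamma}{Nm}\Big). \tag{9}$$
By the choice of $N$, each term in parentheses is at most $1/(8\kappa)$. ∎

*Proof of Theorem 5.* Since $m\le2\Gamma\sqrt\kappa$, we have $k\le5m\sqrt\kappa+576\kappa\Gamma\le586\kappa\Gamma$. A phase uses one tail call, $N$ gradients, and $1+(N+1)m\le2k$ head calls. Write $\Delta_s=\|x^{(s)}-\theta^\star\|$, so that $\Delta_0=\|\theta^\star\|$.

*The objective value.* If $f(w^{(s)})\le f(\theta^\star)$ for some $s$, then (3) holds. Otherwise (6) gives $\Delta_s^2\le\Delta_{s-1}^2/2$ for every $s$. In the last phase it then gives
$$f(w^{(T)})-f(\theta^\star)\le\tfrac\ell4\,2^{1-T}\Delta_0^2\le\tfrac\ell4\varepsilon^2\Delta_0^2.$$

*The estimation error.* Consider phase $s$. Write its output as $w=\sum_i\pi_iq_i$, with spread $V$, and let $e_s=\|w-\theta^\star\|$. Let $\bar q$ be the mean of $j$ independent samples from the $q_i$, drawn with probabilities $\pi_i$. Then $\theta^\star-\bar q\in K_j$ and $\mathbb E\|\bar q-w\|^2\le V/j$. Therefore
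$$\langle\nabla f(\theta^\star),\theta^\star-w\rangle\le\nu_j\,\mathbb E\|\theta^\star-\bar q\|\le\nu_je_s+\nu_j\sqrt{V/j}\le\frac\ell4e_s^2+\frac{2L}kV+\ell E,$$
where
$$E=\frac{\nu_j^2}{\ell^2}\Big(1+\frac k{8\kappa j}\Big)\le\frac{\nu_j^2}{\ell^2}\Big(1+\frac{74\Gamma}j\Big).$$
Restricted strong convexity at $\theta^\star$ now gives
$$f(w)-f(\theta^\star)\ge\tfrac\ell4e_s^2-\tfrac{2L}kV-\ell E.$$
Substituting this in (6) cancels the spread and leaves
$$e_s^2+2\Delta_s^2\le\Delta_{s-1}^2+4E .$$
By induction, $\Delta_s^2\le2^{-s}\Delta_0^2+4E$. Thus $e_T^2\le2^{1-T}\Delta_0^2+8E$, which implies (4). ∎

*Proof of Theorem 6.* Smoothness was used only in (7). For $m=1$ we have $z_t=\theta+p$ and $\bar z_{t-1}=q_0=\theta+p_0$, where $p,p_0\in C_{\mathcal H}$ and $\|p_0\|\le\|x-\theta\|\le c_{\mathcal T}\Delta$. With $\gamma=t/A_t$, convexity and smoothness over $\pm C_{\mathcal H}$ give
$$\begin{aligned}f(w_t)&\le\tfrac12f(y_t+2\gamma p)+\tfrac12f(y_t-2\gamma p_0)\\&\le f(y_t)+\langle g_t,w_t-y_t\rangle+\tfrac L4\gamma^2\big(\|p\|^2+\|p_0\|^2\big).\end{aligned}$$
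Since $\|p\|^2+\|p_0\|^2\le2\|p-p_0\|^2+3\|p_0\|^2$, inequality (7) holds with an additional term $\frac32Lc_{\mathcal T}^2\Delta^2$. We have $\Gamma'-\Gamma=(1+c_{\mathcal T})^2-1\ge c_{\mathcal T}^2$, so replacing $\Gamma$ by $\Gamma'$ in (8) absorbs this term. The rest of the proof of Theorem 5 applies with $\Gamma'$.

In the first phase, $x=\theta=p_0=0$. There is then no additional term, and Lemma 9 holds with $c_{\mathcal H}^{-2}$ in place of $\Gamma$. Since $N\ge576\kappa\Gamma'$, the bound (9) is at most $\frac\ell4\Delta^2/(1+c_{\mathcal T})^2$. We may therefore use $\|\theta^\star\|/(1+c_{\mathcal T})$ in place of $\Delta_0$ in both recursions. ∎

## 5 Proofs of the lower bounds

Throughout this section, let $\delta^2=2/c_{\mathcal T}^2\le\frac12$. Since $1+c_{\mathcal T}\le\frac32c_{\mathcal T}$,
$$\Gamma\le1+\frac{9\tau^2}{2\delta^2}. \tag{10}$$
Both constructions hide a component of $\theta^\star$ of length about $\delta$. This is long enough that TAIL need not reveal it. HEAD conceals it behind decoy directions of length about $\sqrt{\delta^2+\tau^2}$.

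### 5.1 Proof of Theorem 7

**The cones.** Let $\mathcal E=\mathbb Re_0\oplus Z$, where $e_0$ is a unit vector and $\dim Z=D$. Our ambient space is the orthogonal sum $\mathcal E\oplus(\mathbb R^{2k}\otimes\mathcal E)$. For part (b), take $k=1$. We write $x_0$ and $x_Z$ for the components of a vector $x$ along $e_0$ and $Z$.

Let $s_1,\dots,s_{2k+1}\in\mathbb R^{2k}$ be the vertices of a regular simplex. They are unit vectors with sum zero and pairwise inner products $-1/(2k)$. Put $\sigma^2=\delta^2+\tau^2$, so that (10) gives $\delta^2/\sigma^2\le9/(2\Gamma)$. For $x\in\mathcal E$, define
$$Bx=\sigma\big(x_0e_0/\sqrt2+x_Z/\delta\big).$$
By Cauchy–Schwarz,
$$|x_0|+\|x_Z\|/\delta\le\sqrt3\,\|Bx\|/\sigma. \tag{11}$$
Let $U_i=\{x+s_i\otimes Bx:x\in\mathcal E\}$. Draw $\xi$ uniformly from the unit sphere of $Z$, and set
$$\theta^\star=e_0+\delta\xi,\qquad C^\star=C_{\mathcal T}=\mathbb R\theta^\star,\qquad C_{\mathcal H}=C^\star\cup\bigcup_iU_i .$$

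**The oracles.** Call a vector $g$ *blind* if $|\langle g_Z,\xi\rangle|\le\|g_Z\|/2$. By the spherical cap bound [4, Lemma 2.2], a fixed vector is blind with probability at least $1-2e^{-D/8}$. On inputs that are not blind, both oracles answer exactly, using the line $C^\star$.

On a blind input $g$, HEAD returns a unit vector of $\bigcup_iU_i$ that maximizes the inner product with $g$. Ties are broken independently of $\xi$. To check that this answer is valid, choose $x\in\mathcal E$ with $|x_0|=1$, $\|x_Z\|=\delta/2$, and
$$\langle g,x\rangle=|g_0|+\tfrac\delta2\|g_Z\|\ge|\langle g,\theta^\star\rangle|.$$
The vectors $x+s_i\otimes Bx$ average to $x$, so one of them has inner product at least $\langle g,x\rangle$ with $g$. Its squared norm is
$$1+\tfrac14\delta^2+\tfrac34\sigma^2\le(1+\tau^2)(1+\delta^2)=\|\theta^\star\|^2/c_{\mathcal H}^2,$$
as required.

On a blind input $x$, TAIL returns $0$. This is valid because $\langle x,\theta^\star\rangle^2\le(1+\delta^2/4)\|x\|^2$, which gives
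$$\operatorname{dist}(x,C^\star)^2\ge\frac{3\delta^2}{4(1+\delta^2)}\|x\|^2\ge\|x\|^2/c_{\mathcal T}^2 .$$

**The error.** The answers to blind inputs do not depend on $\xi$, and neither do the two objectives below. Fix the algorithm's randomness and run it with these answers. By a union bound, all its queries and its output are blind with probability at least $1/2$. In that event the run coincides with the true run, and
$$\|\hat\theta-\theta^\star\|^2\ge\|\hat\theta_Z\|^2-\delta\|\hat\theta_Z\|+\delta^2\ge\tfrac34\delta^2. \tag{12}$$
By averaging, there is a fixed $\xi$ for which (12) holds with probability at least $1/2$ over the algorithm's randomness.

**Part (a).** Let $\Pi$ be the orthogonal projection with kernel $Z$, and let
$$f(x)=\tfrac12\|\Pi(x-\theta^\star)\|^2=\tfrac12\|\Pi x-e_0\|^2.$$
Every $v\in K_k$ has the form
$$v=a\theta^\star+x+S,\qquad x=\sum_{i\in I}x^{i},\qquad S=\sum_{i\in I}s_i\otimes Bx^{i},$$
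with $x^i\in\mathcal E$ and $|I|\le k$. The Gram matrix of $(s_i)_{i\in I}$ has all eigenvalues at least $1/2$. Hence
$$\|S\|^2\ge\tfrac12\sum_{i\in I}\|Bx^i\|^2\ge\|Bx\|^2/(2k).$$
Now $\Pi v=(a+x_0)e_0+S$ and $v_Z=\delta(a+x_0)\xi+(x_Z-\delta x_0\xi)$. By (11),
$$\|v_Z\|\le\delta|a+x_0|+\sqrt{6k}\,\frac\delta\sigma\|S\| .$$
Another application of Cauchy–Schwarz gives
$$\|v\|^2\le\Big(1+\delta^2+\frac{6k\delta^2}{\sigma^2}\Big)\|\Pi v\|^2\le\Big(\frac32+\frac{27k}\Gamma\Big)\|\Pi v\|^2\le\kappa\|\Pi v\|^2 .$$
This is the required restricted strong convexity. Finally, $\|\theta^\star\|^2/c_{\mathcal T}^2=(1+\delta^2)\delta^2/2\le\frac34\delta^2$, so (12) proves the claim.

**Part (b).** Let $y=(1+\delta^2)e_0$. The gradient $\nabla f(\theta^\star)=\delta\xi-\delta^2e_0$ is orthogonal to $\theta^\star$, so $\theta^\star$ minimizes $f$ over $C^\star$. For $v=a\theta^\star+x+s_i\otimes Bx\in K_1$, inequality (11) gives
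$$\langle\nabla f(\theta^\star),v\rangle=\delta\langle\xi,x_Z\rangle-\delta^2x_0\le\frac{\sqrt3\,\delta^2}\sigma\|Bx\|\le\frac{\sqrt3\,\delta^2}\sigma\|v\| .$$
The inner product is positive for $x=\xi$. Thus $0<\nu_1\le\sqrt3\delta^2/\sigma$. By (12), the error is at least $\frac\sigma{2\delta}\nu_1\ge\sqrt{\Gamma/18}\,\nu_1$. ∎

### 5.2 Proof of Theorem 8

Split $\mathbb R^d$ into orthogonal subspaces $Y$ and $Z$, each of dimension at least $\lfloor d/2\rfloor$. Let $\Pi$ be the projection onto $Y$. Fix a unit vector $e_0\in Y$, and let $f(x)=\frac12\|\Pi x-e_0\|^2$. Put $\rho^2=\delta^2+\tau^2/2$, so that (10) gives $\delta^2/\rho^2\le9/\Gamma$. We may assume that the algorithm never repeats a query to the same oracle.

**The adversary.** Divide the run into stages $j=0,\dots,J-1$, each ending with its $n$th head call. A *fresh* vector is a unit vector orthogonal to $e_0$, to all queries made so far, and to all fresh vectors chosen so far. The adversary chooses

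- a fresh $\eta_j\in Y$ at the start of stage $j$;
- a fresh $e_{jl}\in Y$ after receiving the $l$th head query of stage $j$;
- a fresh $\xi_j\in Z$ at the end of stage $j$.

The algorithm halts before stage $J-1$ ends. We then count its output as a query and choose the remaining $\eta_j$ and $\xi_j$ fresh. The bounds on $d$ and on the number of calls leave room for all these choices.

Define
$$b_j=e_0+\delta\sum_{i<j}2^{-i}\xi_i,\qquad\theta^\star=b_J,\qquad\theta_j=b_j+2^{-j}\eta_j,\qquad p_{jl}=b_j+2^{-j}\rho\,e_{jl}.$$
Let $C^\star=\mathbb R\theta^\star$ and $C_{\mathcal T}=C^\star\cup\bigcup_j\mathbb R\theta_j$. Let $C_{\mathcal H}$ be the linear span $W$ of $\theta^\star$ and all $\theta_j$ and $p_{jl}$. The instance is noiseless because $\Pi\theta^\star=e_0$.

The remainder $r_j=\theta^\star-b_j$ has norm at least $2^{-j}\delta$. It is orthogonal to $b_j$ and to every query of stage $j$. We now specify the answers during stage $j$. On inputs that are never queried, TAIL projects exactly onto $C^\star$ and HEAD maximizes exactly over the unit vectors of $W$.

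**Tail answers.** Given $x$, return $t\theta_j$, where
$$t=\langle x,b_j\rangle/\|\theta^\star\|^2=\langle x,\theta^\star\rangle/\|\theta^\star\|^2.$$
The adversary can compute $t$ because $\|\theta^\star\|$ depends only on $\delta$ and $J$. We have $\operatorname{dist}(x,C^\star)^2\ge\|x-tb_j\|^2+4^{-j}t^2\delta^2$. Therefore
$$\|x-t\theta_j\|\le\|x-tb_j\|+2^{-j}|t|\le\sqrt{1+\delta^{-2}}\,\operatorname{dist}(x,C^\star)\le c_{\mathcal T}\operatorname{dist}(x,C^\star).$$

**Head answers.** Given the $l$th query $g$, return a unit vector in $\operatorname{span}(p_{jl},\theta_0,\dots,\theta_j)$ that maximizes the inner product with $g$. Every element of $C^\star-C_{\mathcal T}$ has the form $u=t\theta^\star-s\theta_i$. It suffices to find $\tilde u$ in this span with
$$\langle g,\tilde u\rangle=\langle g,u\rangle,\qquad\|\tilde u\|^2\le(1+\tau^2)\|u\|^2.$$

If $i\le j$, take $\tilde u=tp_{jl}-s\theta_i$. The inner products agree because $g$ is orthogonal to $r_j$ and $e_{jl}$. The components of $u$ along $e_0$ and $\eta_i$ give
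$$\|u\|^2\ge(t-s)^2+4^{-i}s^2\ge4^{-j}t^2/2.$$
Hence
$$\|\tilde u\|^2-\|u\|^2=t^2\big(4^{-j}\rho^2-\|r_j\|^2\big)\le4^{-j}t^2\tau^2/2\le\tau^2\|u\|^2 .$$

If $i>j$, take $\tilde u=(t-s)p_{jl}$. Both inner products equal $(t-s)\langle g,b_j\rangle$. Projecting $u$ onto $\operatorname{span}(e_0,\xi_0,\dots,\xi_j)$ gives
$$\|u\|^2\ge(t-s)^2\big(\|b_j\|^2+4^{-j}\delta^2\big)\ge(t-s)^2.$$
Hence $\|\tilde u\|^2-\|u\|^2\le(t-s)^2\tau^2/2\le\tau^2\|u\|^2$.

**Strong convexity.** Put $\zeta_j=2^jr_j=\delta\sum_{i=j}^{J-1}2^{j-i}\xi_i$. Every $v\in W$ can be written as
$$v=a(e_0+\zeta_0)+\sum_ja_j(\eta_j-\zeta_j)+\sum_{j,l}a_{jl}(\rho\,e_{jl}-\zeta_j).$$
Then
$$\|\Pi v\|^2=a^2+\sum_ja_j^2+\rho^2\sum_{j,l}a_{jl}^2.$$
The component of $v$ in $Z$ is $\sum_j\beta_j\zeta_j$, where $\beta_j=a\mathbf 1_{j=0}-a_j-\sum_la_{jl}$. Each stage has at most $n$ head calls, so Cauchy–Schwarz gives $\|\beta\|^2\le(2+n/\rho^2)\|\Pi v\|^2$. Young's convolution inequality gives $\|\sum_j\beta_j\zeta_j\|\le2\delta\|\beta\|$. Thus
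$$\|v\|^2\le\Big(1+8\delta^2+\frac{4n\delta^2}{\rho^2}\Big)\|\Pi v\|^2\le\Big(5+\frac{36n}\Gamma\Big)\|\Pi v\|^2\le\kappa\|\Pi v\|^2 .$$
Every $K_k$ lies in $W$, so restricted strong convexity holds at every order.

**The error.** The output is orthogonal to $\xi_{J-1}$, and $\|\theta^\star\|^2\le1+\frac43\delta^2<2$. Therefore
$$\|\hat\theta-\theta^\star\|\ge2^{1-J}\delta>\frac{2^{1-J}}{c_{\mathcal T}}\|\theta^\star\|\ge\varepsilon\|\theta^\star\| . \qquad∎$$

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *NIPS*, 2017.

[2] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 2021.

[3] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*, 2022.

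[4] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[5] M. B. Cohen, C. Hegde, S. Jegelka, and L. Schmidt. Efficiently optimizing over (non-convex) cones via approximate projections. In *NIPS Workshop on Optimization for Machine Learning*, 2017.

[6] D. Garber and N. Wolf. Frank-Wolfe with a nearest extreme point oracle. In *COLT*, 2021.

[7] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 2015.

[8] C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *ICML*, 2015.

[9] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[10] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[11] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.

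[12] Y. Li, C. Qu, and H. Xu. Projection-free algorithms in statistical estimation. arXiv:1805.07844, 2018.

[13] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[14] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[17] L. Schmidt. *Algorithms Above the Noise Floor*. PhD thesis, MIT, 2018.

[18] B. Zhou and Y. Sun. Approximate Frank-Wolfe algorithms over graph-structured support sets. In *ICML*, 2022.
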